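# Theft Nesting Under Customer Choice Reaches Its Fluid Limit at Worst-Case Rate Θ(1/log θ) on Locally Bounded Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely optimized virtual nesting controls approach their fluid revenue when demand and capacities are multiplied by a factor $\theta$. Customers arrive in stationary Poisson streams, request one seat, and choose according to preference lists. Controls are not reoptimized during booking. The network may be arbitrarily large, but its local data (degrees, list lengths, fares, unscaled rates and unscaled capacities) are bounded.

For theft nesting and any sufficiently large local bound, the worst-case relative loss is of exact order $1/\log\theta$. The lower bound holds for every indexing and all protection levels, on single-hub networks that grow with $\theta$ and whose fluid revenue is attainable. The cause is that diverting customers carry demand noise between legs, where the control amplifies it. Under the same local bounds, the loss is $O(\theta^{-1/2})$ for theft nesting with independent demand. With choice, it is $O(\theta^{-1/2})$ for partitioned booking limits and $O(\theta^{-1/5})$ for standard nesting.

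*Key words:* choice behavior; network capacity control; virtual nesting; theft nesting; fluid limits

## 1. Introduction

Virtual nesting controls an airline network through protection levels on individual legs (Smith et al. 1992). Bertsimas and de Boer (2005) proposed optimizing these levels by simulation, and van Ryzin and Vulcano (2008) developed a gradient method that does so when customers choose from preference lists. The latter work uses *theft nesting*, in which a product closes when the remaining capacity of one of its legs falls to a fixed level. It adopts this form, rather than *standard nesting*, because the formulas are simpler.

A theft nesting control observes neither the date nor the sales of any one product. It infers from a leg's total load that the time has come to close a class. If it errs, customers divert at the wrong time and disturb the loads from which other legs draw their own inferences. We ask whether these errors remain small in a large network when the indexing and protection levels are chosen optimally.

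Asymptotic analyses usually fix the network and scale demand and capacity by $\theta$. Cooper (2002) analyzes partitioned booking limits in this way under independent demand. Gallego et al. (2004) and Liu and van Ryzin (2008) establish the asymptotic optimality of the choice-based linear program, and Cao et al. (2022) that of a booking limit policy under a spiked logit model. Ma et al. (2021) obtain guarantees that depend only on the smallest inventory, for policies that follow a calendar. Barbier et al. (2020) formulate the deterministic problem of choosing product closing times under preference lists, which is our benchmark. Haerian et al. (2006) compare the two forms of nesting on a single leg. We know of no earlier bound for virtual nesting under choice that is uniform in the size of the network.

We determine the order of this uniform rate. On networks with bounded local data, the best theft nesting control loses a fraction $\Theta(1/\log\theta)$ of its own fluid revenue in the worst case. Guaranteeing a loss of at most $\epsilon$ therefore requires a scale exponential in $1/\epsilon$. A polynomial scale suffices if customers do not substitute, or if the firm uses standard nesting or partitioned limits. All three controls have the same fluid limit on each fixed network, so that limit does not reveal the difference.

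The lower bound uses a four-leg cell that multiplies a timing error by $3/2$, whatever the protection levels, as long as its products close in the intended order. The firm can interrupt the amplification by sacrificing some cells. To make this costly, we connect the cells by a weighted variant of the depth-robust graphs of Erdős et al. (1975), combined with the standard construction of expanders from random matchings. The phenomenon resembles the instability of locally controlled queueing networks (Kumar and Seidman 1990).

Section 2 sets up the model and §3 states the results. Section 4 presents the amplifying networks, and §5 concludes. The supporting proofs are in Appendices A–D.

### 1.1. Notation

We write $a^+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$, applied componentwise to vectors. Logarithms are natural, and an empty maximum is zero. The letters $c$ and $C$ denote positive constants that depend only on the local bound $K$ defined below and may change between occurrences. Throughout, $\theta$ exceeds a threshold that depends only on $K$.

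## 2. Model Formulation

There are $m$ legs and $n$ products. Product $j$ has fare $r_j$ and takes one seat on each leg in the set $A_j$. We write $A$ for the incidence matrix. Leg $i$ has $\lfloor\theta x_i\rfloor$ seats, and the horizon is $[0,1]$.

### 2.1. Control Policies

An indexing assigns each product to one of an ordered list of classes on each of its legs. We consider three families of controls, all with parameters fixed at time zero.

*Theft nesting.* Product $j$ is open as long as fewer than $b_{ij}$ seats have been sold on each leg $i\in A_j$. The integer $b_{ij}$ is the capacity of leg $i$ less the protection level for the classes above that of $j$. The indexing is a decision and classes may be empty, so any array of limits between zero and capacity is allowed.

*Standard nesting.* Each class on each leg has a limit, at most the capacity, on the combined sales of that class and the classes below it. A product is open as long as no limit that counts its sales has been reached.

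*Partitioned limits.* Each product is open until it has sold its own quota. The quotas must fit within the capacities.

### 2.2. Demand Model

Customers of type $l$ arrive in an independent Poisson stream of rate $\theta\lambda_l$. Each buys one unit of the first open product on the list of that type, and leaves if none is open. Demand is *independent* if all lists have one entry.

An instance is *$K$-bounded* if all $r_j,\lambda_l,x_i$ lie in $[1/K,K]$ and each of the following is between $1$ and $K$: the number of legs per product, products per leg, entries per list, and lists per product. There is no restriction on $m$ or $n$.

### 2.3. Sample Path Revenues

None of the controls reopens a product. Let $T_j$ be the time at which $j$ closes, with $T_j=1$ if it never does. For a schedule $\tau\in[0,1]^n$, let $\tau_{lj}$ be the largest $\tau_k$ among the products preceding $j$ in list $l$. The fluid sales and the fluid revenue are

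$$s_j(\tau)=\sum_{l\ni j}\lambda_l(\tau_j-\tau_{lj})^+,\qquad Z=\max\{r^\top s(\tau): As(\tau)\le x,\ \tau\in[0,1]^n\}.\tag{1}$$

This is the product-closing program of Barbier et al. (2020). The function $s_j$ is positively homogeneous and $C$-Lipschitz, and it depends only on products that share a list with $j$. The schedule $\tau\equiv K^{-4}$ is feasible, so $cn\le Z\le Cn$.

For each pair $(l,j)$ with $j$ in list $l$, take an independent Poisson process $\Pi_{lj}$ of rate $\theta\lambda_l$. Count a point of $\Pi_{lj}$ as a sale when $j$ is the first open product in $l$. This generates the booking process with the correct law. Put

$$\tilde\Pi_{lj}(t)=\Pi_{lj}(t)/\theta-\lambda_lt,\qquad \xi_j=1/\theta+2\sum_{l\ni j}\sup_{t\le1}|\tilde\Pi_{lj}(t)|.$$

Let $S_j(t)$ be the sales of $j$ through time $t$, divided by $\theta$, and let $X(t)=AS(t)$ be the vector of loads. On every sample path,

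$$|S_j(t)-s_j(T\wedge t)|\le\xi_j,\qquad S_j(t+h)-S_j(t)\le K^2h+\xi_j.\tag{2}$$

The $\xi_j$ are independent. The exponential maximal inequality for Poisson processes gives

$$P(\xi_j>z)\le Ce^{-c\theta(z^2\wedge z)},\qquad E\xi_j^2\le C/\theta,\qquad Ee^{K\sqrt\theta\,\xi_j}\le C.\tag{3}$$

A control with expected revenue $V$ has *loss* $1-V/(\theta Z)$. By (2), the schedule $T/(1+K^2\max_j\xi_j)$ is feasible in (1). Hence $V\le\theta Z+o(\theta)$ on any fixed instance. The results below then show that $Z$ is the limit of the optimal value of $V/\theta$ for each of the three families.

## 3. Convergence Rates

### 3.1. Theft Nesting

**Theorem 1.** *(a) Every $K$-bounded instance has a theft nesting control with loss at most $C/\log\theta$.*

*(b) For every large $\theta$, there is a 114-bounded instance with at most $\theta^C$ legs on which every theft nesting control has loss at least $c/\log\theta$.*

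*(c) For every large $\theta$, there is a 114-bounded instance with at most $C\log\theta$ legs on which every theft nesting control has loss at least $c/(\log\theta)^2$.*

*The instances in (b) and (c) have one hub, itineraries of at most two legs, fares 1 and 2, and lists of at most three entries. On them, $\theta Z$ bounds the expected revenue of every policy.*

**Proof.** Part (a) is proved in Appendix A. Parts (c) and (b) are Examples 1 and 2 of §4, respectively. The final assertion follows from the construction in §4 and Lemma 1. □

For $K\ge114$, the worst-case loss of optimized theft nesting is therefore $\Theta(1/\log\theta)$. Part (c) shows that in any loss bound of the form $f(m)\theta^{-1/2}$, a nondecreasing $f$ must grow at least exponentially in the number of legs.

### 3.2. Comparison with Other Models and Controls

**Theorem 2.** *Consider any $K$-bounded instance.*

*(a) If demand is independent, some theft nesting control has loss at most $C\theta^{-1/2}$.*

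*(b) Some partitioned limits have loss at most $C\theta^{-1/2}$.*

*(c) Some standard nesting control has loss at most $C\theta^{-1/5}$.*

The proof is in Appendix B. By part (b), the lower bounds of Theorem 1 also hold when the benchmark is the revenue of partitioned limits or of the optimal dynamic policy.

## 4. Amplifying Networks

Let $G$ be a simple directed graph with in- and out-degrees at most 40. Give each vertex a time $t_v\in[1/3,2/3]$, strictly increasing along arcs. For each vertex $v$ and each arc $(u,v)$, define

$$\delta_v=\min\Big\{\tfrac1{18},\ \tfrac13|t_u-t_v|:u\text{ adjacent to }v\Big\},\qquad \beta_{uv}=\frac{9}{\max\{\operatorname{outdeg}u,\operatorname{indeg}v\}}.$$

Then $\sum_v\beta_{uv}\le9$ and $\beta_v:=\sum_u\beta_{uv}\le9$.

Each vertex $v$ becomes a *cell* with four legs $(\sigma,a)$, where $\sigma\in\{+,-\}$ and $a\in\{1,2\}$. Each has $x_i=114$. The cell sells eight *discount* products at fare 1:

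- four local products $p_{\sigma a}$, using leg $(\sigma,a)$;
- two connecting products $q_\sigma$, using $(\sigma,1)$ and $(\sigma,2)$;
- two connecting products $w_a$, using $(+,a)$ and $(-,a)$.

Regard $(+,1)$ and $(-,2)$ as flights into the hub, and the other two as flights out of it. Every connecting product then uses one of each.

Each discount product $j$ has an *upgrade* $j^*$, sold at fare 2 on a leg of its own. Table 1 gives the customer types. Their lists form a Markov chain choice model in the sense of Blanchet et al. (2016).

**Table 1. Customer Types Originating in Cell $v$**

| List | Rate |
|---|---|
| $[p^v_{\sigma a},\ q^{v'}_\sigma,\ (q^{v'}_\sigma)^*]$, for each arc $(v,v')$ | $\beta_{vv'}$ |
| $[p^v_{\sigma a},\ (p^v_{\sigma a})^*]$ | $10-\sum_{v'}\beta_{vv'}$ |
| $[q^v_\sigma,\ (q^v_\sigma)^*]$ | $1$ |
| $[w^v_a,\ (w^v_a)^*]$ | $85$ |

The *target schedule* $\tau$ closes the products $q$, $w$ and $p$ of cell $v$ at times $t_v-\delta_v$, $t_v$ and $t_v+\delta_v$, respectively. It keeps the upgrades open. The leg of $j^*$ has unscaled capacity $x_{j^*}=s_{j^*}(\tau)$, which is $1-\tau_j$ times the total rate of the lists ending in $j^*$. The resulting instance is 114-bounded and has $12|G|$ legs.

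For a control with closing times $T$, let $\Phi=\sum_j|T_j-\tau_j|$, where the sum is over discount products. The next three lemmas are proved in Appendix C.

**Lemma 1.** *No policy has expected revenue above $\theta Z$. Every theft nesting control has loss at least $cE\Phi/|G|-C\theta^{-1/2}$.*

Call cell $v$ *orderly* on a sample path if two conditions hold. First, the local products of its predecessors close no later than either of its $q$ products. Second, for all indices,

$$1/4\le T(q^v_\sigma)\le T(w^v_a)\le T(p^v_{\sigma'a'})<1.$$

Every arc $(u,v)$ satisfies $t_v-t_u\ge\delta_u+2\delta_v$. Consequently,

$$|T_j-\tau_j|<\delta_v/2\text{ for all discount products of }v\text{ and its predecessors}\ \Longrightarrow\ v\text{ is orderly}.\tag{4}$$

The quantity that is amplified is the imbalance between the two sides of a cell,

$$D_v=T(p^v_{+1})+T(p^v_{+2})-T(p^v_{-1})-T(p^v_{-2}).$$

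We single out one source of noise. Let $\tilde\Pi$ be the centered process of product $q^v_+$ and list $[q^v_+,(q^v_+)^*]$, and put $Y_v=\tilde\Pi(1/4)$. Let $\zeta_v$ be the sum of $\xi_j$ over the discount products of $v$, computed with this $\tilde\Pi(t)$ replaced by $\tilde\Pi(\max\{t,1/4\})-Y_v$. All the variables $Y_v$ and $\zeta_v$ are mutually independent.

**Lemma 2.** *For every theft nesting control there are deterministic numbers $d_v$ such that, whenever $v$ is orderly,*

$$\Big|D_v-d_v-\gamma_v\Big(\sum_u\beta_{uv}D_u-Y_v\Big)\Big|\le C\zeta_v,\qquad \gamma_v=\frac{19}{96+2\beta_v}\in\Big[\frac16,\frac15\Big].\tag{5}$$

We call $\gamma_v\beta_{uv}$ the *gain* of arc $(u,v)$. It equals $3/2$ if $\operatorname{outdeg}u=\operatorname{indeg}v=1$, and it is always at least $3/80$.

To see where $3/2$ comes from, suppose both local products on the $+$ side of the preceding cell close late by $\epsilon$. Product $q_+$ then misses $18\epsilon$ of demand. It recovers only $3\epsilon$ by staying open longer, because other traffic takes most of the freed seats. The $w$ products cannot repair the imbalance, since they load both sides equally. Each $+$ leg is left with $15\epsilon$ extra seats relative to its partner, and its local product needs $1.5\epsilon$ extra time to sell them.

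Call a directed path $v_0,\dots,v_L$ *amplifying* if it is the only directed path from $v_0$ to $v_L$ and, for every $d$, any $d$ consecutive arcs on it have gains whose product is at least $(4/3)^d/1600$.

**Lemma 3.** *There is an absolute constant $\rho<1$ such that, for every theft nesting control and every amplifying path,*

$$P(v_1,\dots,v_L\text{ are all orderly})\le\rho^{L-3\log\theta}.$$

**Example 1.** Let $G$ be a path with $L=\lceil4\log\theta\rceil$ arcs and times equally spaced from $1/3$ to $2/3$. Then $\delta_v=1/(9L)$, and the path is amplifying. By Lemma 3, some cell fails to be orderly with probability at least $1/2$. By (4), $E\Phi\ge1/(36L)$. Lemma 1 gives a loss of at least $c/L^2-C\theta^{-1/2}$, which proves Theorem 1(c).

**Example 2.** A single disordered cell interrupts the path of Example 1, so we now add routes around such cells. Let $\omega(v)$ be the largest power of two dividing the positive integer $v$. Appendix D proves the following.

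**Lemma 4.** *For every large $N$ there is a directed graph $H$ on $\{1,\dots,N\}$ with these properties.*

*(i) Each arc $(u,v)$ has $v-u\ge\max\{\omega(u),\omega(v)\}/2$.*

*(ii) If $\sum_{v\in F}\omega(v)\le N/128$, then $H-F$ contains a directed path with $\lfloor N/5\rfloor$ arcs.*

*Moreover, with $M=1000^N$, there is a directed multigraph $H'$ obtained by replacing each vertex of $H$ by a fiber of $M$ vertices, with arcs only between fibers joined by an arc of $H$. It has out-degrees at most 30, in-degrees at most 40, and these properties.*

*(iii) For each arc $(u,v)$ of $H$, any $M/2$ vertices of fiber $u$ have more than $3M/4$ out-neighbors in fiber $v$.*

*(iv) At most $M/8$ vertices are tangled, meaning that two different directed paths lead from them to a common vertex.*

Take $\ell=\lceil\log\theta\rceil$ and $N=5\ell$. Fix an absolute integer $\kappa\ge63$ with $30\rho^{\kappa-3}\le1/2$. Form $G$ by subdividing every arc of $H'$ into $\kappa$ arcs. Give fiber $v$ the time $1/3+v/(3N)$, and interpolate linearly along subdivided arcs. Then $|G|\le30\kappa NM\le\theta^C$.

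Every path of $H'$ that starts at an untangled vertex becomes an amplifying path of $G$. Indeed, among $d$ consecutive arcs, at most $2+2d/\kappa$ have gain below $3/2$. Each falls short by a factor of at most 40, and $40^{2/\kappa}\le9/8$.

For a vertex $y$ in fiber $v$, its *cluster* consists of all vertices on the subdivided arcs entering $y$, including their endpoints and $y$ itself. Call $y$ *displaced* if some discount product in its cluster has

$$|T_j-\tau_j|\ge\omega(v)/(36\kappa N).$$

By (i), the margins $\delta$ of $y$ and of the interior vertices of these arcs are at least $\omega(v)/(18\kappa N)$. By (4), all these cells are orderly unless $y$ is displaced.

Let $F$ be the set of $v$ whose fiber has more than $M/8$ displaced vertices. A cell lies in at most 31 clusters, so

$$\frac M8\sum_{v\in F}\frac{\omega(v)}{36\kappa N}\le31\,\Phi.$$

Suppose $\Phi\le\epsilon M$, where $\epsilon=10^{-7}/\kappa$. Then (ii) supplies a path of $\ell$ arcs in $H-F$. Start from the untangled vertices of its first fiber and apply (iii) repeatedly, discarding displaced vertices at each step. At least $M/2$ vertices survive in every fiber. Hence at least $M/2$ paths of $\ell$ arcs in $H'$ become amplifying paths whose cells after the first are all orderly.

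There are at most $NM30^\ell$ paths of $\ell$ arcs in $H'$. Lemma 3 and Markov's inequality give

$$P(\Phi\le\epsilon M)\le2N30^\ell\rho^{(\kappa-3)\ell}\le10\,\ell\,2^{-\ell}\le1/2.$$

Thus $E\Phi\ge\epsilon M/2$. By Lemma 1, the loss is at least $c/N-C\theta^{-1/2}$, which proves Theorem 1(b).

## 5. Conclusions

Under customer choice, the form of nesting affects the order of the worst-case loss. Theft nesting can be forced to amplify demand noise, and no optimization of its indexing or protection levels brings the uniform loss below order $1/\log\theta$. Standard nesting and partitioned limits keep separate sales counts and converge at polynomial rates.

These are asymptotic worst-case statements. The constants in the lower bounds are very small, and we make no claim about the size of the effect on actual airline networks. We have not analyzed reoptimized protection levels, and we do not know the best exponent for standard nesting.

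## Appendix A. Upper Bound for Theft Nesting

Let $J(i)$ be the set of products appearing in a list that contains a product using leg $i$. Call two distinct products *neighbors* if they lie in a common $J(i)$. Products that share a list or a leg are neighbors, and each product has at most $K^6$ neighbors. Distances below refer to this graph. Call $j$ *active* in a schedule if $\tau_j>0$.

**Lemma A1.** *For $0<\delta\le c$, there is a feasible schedule $\tau\in[0,1-\delta]^n$ with $r^\top s(\tau)\ge(1-C\delta)Z$ such that the times of active neighbors differ by at least $\delta$, and every active $j$ has a list $l$ with $\tau_{lj}\le\tau_j-\delta$.*

**Proof.** Properly color the neighbor graph with $\chi=K^6+1$ colors. Multiply an optimal schedule by $1-C_1\delta$. Raise each time to the next positive multiple $d\delta$ for which $d$ is congruent to the product's color modulo $\chi$. Each time rises by at most $\chi\delta$. For large $C_1$, homogeneity and the Lipschitz property give feasibility, the stated range and the revenue bound.

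Now reset $\tau_j$ to zero whenever $s_j(\tau)=0$. The running maxima of $\tau$ along each list do not change, so neither does $s(\tau)$. Each remaining product has $\tau_j-\tau_{lj}>0$ for some $l$, and this difference is a multiple of $\delta$. □

Fix this schedule and set

$$f_i(t)=(As(\tau\wedge t))_i,\qquad e_j(t)=|T_j\wedge t-\tau_j\wedge t|,\qquad h=1/\lceil4K^4/\delta\rceil.$$

The functions $s_j(\tau\wedge t)$ and $e_j(t)$ are nondecreasing in $t$. For active $j$, the first has slope at least $1/K$ on $[\tau_j-\delta,\tau_j]$.

At time $t$, call $k$ *past* if it is inactive or $\tau_k\le t-\delta/2$, *future* if $\tau_k\ge t+\delta/2$, and *current* otherwise. Two neighbors cannot both be current. Our controls will close inactive products at time zero. Hence a past product with $e_k(t)<\delta/2$ is already closed, and its error stays constant thereafter. By (2) and (3),

$$\text{loss}\le C\big(\delta+\theta^{-1/2}+\max_jEe_j(1)\big).\tag{A1}$$

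**Proof of Theorem 1(a).** Take $b_{ij}=\lfloor\theta f_i(\tau_j)\rfloor$. We claim that on every sample path, for $t\le1-h$,

$$e_j(t+h)\le C\eta,\qquad\text{where }\eta=\sum_{k:\operatorname{dist}(j,k)\le2}\big(e_k(t)+\xi_k\big).\tag{A2}$$

Let $c_1$ be a small constant. If $\eta\ge c_1\delta$, the claim follows from $e_j(t+h)\le e_j(t)+h$. Suppose $\eta<c_1\delta$, and note that $1/\theta\le\eta$.

Let $k$ be $j$ or a neighbor of $j$. If $k$ is future, then (2) gives, for each $i\in A_k$,

$$X_i(t+h)\le f_i(t)+K^3h+C\eta\le f_i(\tau_k)-\frac{\delta}{4K}+C\eta<b_{ik}/\theta.$$

So $k$ stays open and $e_k(t+h)=0$. If $k$ is past, then $e_k(t+h)=e_k(t)$. This proves (A2) unless $j$ is current.

If $j$ is current, all its neighbors satisfy $e_k(t+h)\le\eta$. Let $u=T_j\wedge(t+h)$, and let $\bar f_i$ be $f_i$ computed with $\tau_j$ replaced by 1. For $i\in A_j$, (2) gives $|X_i(u)-\bar f_i(u)|\le C\eta$. The function $\bar f_i$ agrees with $f_i$ up to $\tau_j$ and has slope at least $1/K$ on $[\tau_j-\delta,1]$. There are three cases.

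- If $u>\tau_j$, then $X_i(u)\le b_{ij}/\theta\le\bar f_i(\tau_j)$. Hence $u-\tau_j\le C\eta$.
- If $u\le\tau_j$ and $u<t+h$, then some leg of $j$ has $X_i(u)\ge f_i(\tau_j)-1/\theta$. Hence $(\tau_j-u)\wedge\delta\le C\eta<\delta$, and $\tau_j-u\le C\eta$.
- If $u=t+h\le\tau_j$, then $e_j(t+h)=0$.

This proves (A2). Taking expectations and iterating $1/h$ times gives $\max_jEe_j(1)\le e^{C/\delta}\theta^{-1/2}$. For $\delta=C_2/\log\theta$ with $C_2$ large, this is at most $\theta^{-1/4}$. Now apply (A1). □

## Appendix B. Proof of Theorem 2

**Part (a).** Let $\tau$ be optimal in (1), and define $f_i$ and $b_{ij}=\lfloor\theta f_i(\tau_j)\rfloor$ as above. Number the products on leg $i$ in nondecreasing order of $\tau$. Let $U_k$ be the first time that $\theta X_i$ reaches $b_{ik}$, and put $U_0=\tau_0=0$.

During $(U_{k-1},U_k]$, only products numbered $k$ or higher can sell on this leg. Let $\nu\ge1/K$ be their total demand rate. If $U_k\le1$, then

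$$\nu(\tau_k-\tau_{k-1})-1/\theta\le X_i(U_k)-X_i(U_{k-1})\le\nu(U_k-U_{k-1})+\sum_{j:i\in A_j}\xi_j.$$

Dividing by $\nu$ and summing gives $\tau_k-U_k\le C\sum_{j:i\in A_j}\xi_j$. A product closes at the earliest such time among its legs, so $E(\tau_j-T_j)^+\le C\theta^{-1/2}$. Under independent demand, $s_j(T)$ is proportional to $T_j$, and (2) completes the proof. □

**Part (b).** Let $\tau$ be optimal, and give $j$ the quota $\lfloor\theta(s_j(\tau)-z)^+\rfloor$, where $z=\alpha\theta^{-1/2}$. Consider the lists with $\tau_{lj}<\tau_j$. Let $\nu_j$ be their total rate and $P_j$ the set of products preceding $j$ in them. Then $|P_j|\le K^2$, and $\tau_k<\tau_j$ for $k\in P_j$. In increasing order of $\tau$, define

$$\bar R_j=\max_{k\in P_j}R_k,\qquad R_j=(\bar R_j+K\xi_j-z/K^2)^+.$$

We show by induction that $T_j\le\tau_j+R_j$. This is immediate if the quota is zero. Otherwise $\nu_j\in[1/K,K^2]$, and the claim follows from

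$$s_j(\tau)-z\ge S_j(1)\ge s_j(\tau)+\nu_j(T_j-\tau_j-\bar R_j)-\xi_j.\tag{B1}$$

The variables $\bar R_j$ and $\xi_j$ are independent. For a large constant $\alpha$, (3) therefore gives inductively

$$Ee^{\sqrt\theta R_j}\le1+2K^2Ce^{-\alpha/K^2}\le2.$$

Hence $E\bar R_j\le C\theta^{-1/2}$. Either $j$ sells its quota, or $T_j=1\ge\tau_j$ and (B1) gives $S_j(1)\ge s_j(\tau)-K^2\bar R_j-\xi_j$. It follows that $ES_j(1)\ge s_j(\tau)-C\theta^{-1/2}$. □

**Part (c).** Use the schedule and notation of Appendix A, with $\delta=C_3\theta^{-1/5}$, and set quotas $b_j=\lfloor\theta s_j(\tau)\rfloor$. On each leg, give every product its own class, with later closing times ranked higher. The limit of a class is the sum of the quotas of that class and those below it. Active products have $s_j(\tau)\ge\delta/K$, so exactly the inactive products are closed at time zero.

Fix $j_0$ and put $z=c_2\delta^2$ with $c_2$ small. Suppose $\xi_k\le z$ for all $k$ within distance $3/h$ of $j_0$. We prove the following by induction on $d$, for $t=dh$ and all $k$ within distance $3(1/h-d)$ of $j_0$:

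$$e_k(t)\le\epsilon_d:=2Kdz,\quad\text{and if $k$ is closed at $t$, it has sold exactly $b_k$.}\tag{B2}$$

Note that $\epsilon_d\le Cc_2\delta$ and $1/\theta\le z$. The case $d=0$ is clear. Let $j$ lie within distance $3(1/h-d-1)$ of $j_0$, and classify products at time $t$. Past products within distance 2 of $j$ are closed and have sold their quotas. A future product $k$ within distance 2 satisfies

$$S_k(t+h)\le s_k(\tau)-\frac{\delta}{4K}+C(\epsilon_d+z)<b_k/\theta.$$

Take a leg used by $j$ or by a neighbor of $j$. From the lowest class upward, it carries past products, at most one current product, and future products. Since the past products have sold their quotas, the limit of the current class is reached exactly when its product has sold its own quota. The limits of the future classes are therefore not reached by time $t+h$.

It follows that future products among $j$ and its neighbors remain open, and that a current $j$ is closed only if it has sold $b_j$. It remains to bound $e_j(t+h)$ when $j$ is current.

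Put $u=T_j\wedge(t+h)$. Lists in which a future product precedes $j$ contribute to neither $S_j(u)$ nor $s_j(\tau)$. The other lists containing $j$ have total rate at least $1/K$, and they satisfy $|T_{lj}-\tau_{lj}|\le\epsilon_d$ and $\tau_{lj}\le\tau_j-\delta$. Summing over them,

$$\Big|S_j(u)-\sum_l\lambda_l(u-T_{lj})^+\Big|\le z,\qquad s_j(\tau)=\sum_l\lambda_l(\tau_j-\tau_{lj}).$$

Since $S_j(u)\le s_j(\tau)$, we obtain $u\le\tau_j+\epsilon_d+Kz$. If $u<t+h$, then also $S_j(u)\ge s_j(\tau)-z$. Because $2Kz<\delta$, this gives $u\ge\tau_j-\epsilon_d-2Kz$. Thus (B2) holds for $d+1$.

We conclude that $e_{j_0}(1)\le C\delta$ unless the assumption on the $\xi_k$ fails. By (3) and a union bound, it fails with probability at most $\exp(C/\delta-c\theta\delta^4)$. For large $C_3$ this is at most $\delta$, and (A1) applies. □

## Appendix C. Analysis of the Cells

**Proof of Lemma 1.** Revenue equals the number of sales plus the number of upgrade sales. Its expectation under any policy is therefore at most $\theta(\sum_l\lambda_l+\sum_jx_{j^*})$. The same bound holds for fluid revenue, and the target schedule attains it. Hence $Z=\sum_l\lambda_l+\sum_jx_{j^*}$.

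For each discount product $j$, let $y_j=\sum_{l\ni j^*}\lambda_l(1-T_{lj^*})$ be the fluid demand reaching its upgrade. The fluid sales of discount products total $\sum_l\lambda_l-\sum_jy_j$. Also $S_{j^*}(1)\le(x_{j^*}\wedge y_j)+\xi_{j^*}$. Since $2(x\wedge y)-y=x-|y-x|$,

$$r^\top S(1)\le Z-\sum_j|y_j-x_{j^*}|+2\sum_{k=1}^n\xi_k.\tag{C1}$$

We have $x_{j^*}-y_j=\sum_{l\ni j^*}\lambda_l(T_{lj^*}-\tau_j)$. If $j$ is a $p$ or $w$ product, this gives $|T_j-\tau_j|\le|y_j-x_{j^*}|$. The same holds for a $q$ product with $T_j\ge\tau_j$, because all terms of the sum are then nonnegative.

If $j$ is a $q$ product with $T_j<\tau_j$, its direct list contributes $-|T_j-\tau_j|$. A list starting at a local product $p$ contributes at most $\lambda_l|T_p-\tau_p|$. For each $p$, these lists have total rate at most 9. Summing over $j$ gives $\Phi\le10\sum_j|y_j-x_{j^*}|$. Now take expectations in (C1) and use $c|G|\le Z\le C|G|$. □

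**Proof of Lemma 2.** Write $\approx$ for equality up to $C\zeta_v$, and "const" for deterministic numbers that depend on the control. Let $U_\sigma=T(q^v_\sigma)$. Let $Q_\sigma$ and $W_a$ be the final sales of $q^v_\sigma$ and $w^v_a$, divided by $\theta$. Put

$$I_\sigma=\sum_u\beta_{uv}\big(T(p^u_{\sigma1})+T(p^u_{\sigma2})\big)-Y_v\mathbf 1\{\sigma=+\}.$$

Since $v$ is orderly,

$$Q_\sigma\approx(1+2\beta_v)U_\sigma-I_\sigma.$$

The $p$ and $w$ products are open up to time $U_\sigma$. At that time, both legs of $q_\sigma$ therefore have load $\approx Q_\sigma+95U_\sigma$. Since $0<U_\sigma<1$, neither load exceeds its limit for $q_\sigma$, and one equals it. So $Q_\sigma+95U_\sigma$ is $\approx$ the smaller of the two limits, divided by $\theta$. Eliminating $U_\sigma$ gives

$$Q_\sigma\approx\text{const}-5\gamma_vI_\sigma.$$

When $p_{\sigma a}$ closes, its only leg is at the corresponding limit, and the other two products on that leg have finished selling. Thus

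$$10\,T(p^v_{\sigma a})+Q_\sigma+W_a\approx\text{const}.$$

Add these four relations with signs $\sigma$. The terms $W_a$ cancel, leaving $10D_v\approx\text{const}-2(Q_+-Q_-)$. Therefore $D_v\approx\text{const}+\gamma_v(I_+-I_-)$, which is (5). □

**Proof of Lemma 3.** Index the cells on the path by $k$, and let $g_k$ be the gain of $(v_{k-1},v_k)$. Let $\mathcal F_k$ be generated by the Poisson processes of all discount products outside $v_{k+1},\dots,v_L$.

The discount closing times of a cell depend only on the processes of that cell and its ancestors. By uniqueness of the path, a predecessor $u\ne v_{k-1}$ of $v_k$ cannot be reached from any vertex of the path. Hence $D_u$ is $\mathcal F_0$-measurable. When $v_k$ is orderly, (5) reads

$$|D_k-g_kD_{k-1}-a_k+\gamma_kY_k|\le C\zeta_k$$

for an $\mathcal F_0$-measurable $a_k$. Define $z_L=0$ and $z_{k-1}=(z_k-a_k)/g_k$, and put $\Delta_k=D_k-z_k$. Then $\Delta_k$ is $\mathcal F_k$-measurable and, when $v_k$ is orderly,

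$$|\Delta_k-g_k\Delta_{k-1}+\gamma_kY_k|\le C\zeta_k.\tag{C2}$$

Let $\eta_k=|Y_k|+\zeta_k$. If $v_1,\dots,v_L$ are all orderly, solving (C2) backward from $|\Delta_L|\le2$ gives

$$|\Delta_k|\le C\Big[(3/4)^{L-k}+\sum_{d=1}^{L-k}(3/4)^d\eta_{k+d}\Big].\tag{C3}$$

Since $E\eta_k^2\le C/\theta$, there is a constant $\alpha$ such that

$$P\big(\eta_k>\alpha(5/4)^d\theta^{-1/2}\big)\le\tfrac18(16/25)^d\qquad\text{for all }d\ge0.\tag{C4}$$

Call $k$ *quiet* if $\eta_{k+d}\le\alpha(5/4)^d\theta^{-1/2}$ for $1\le d\le L-k$. Put $L'=L-\lceil2\log\theta\rceil$. We may assume $L'\ge1$, since otherwise the lemma is trivial. If all the cells are orderly and $k\le L'$ is quiet, (C3) gives $|\Delta_k|\le\alpha_1\theta^{-1/2}$ for a constant $\alpha_1$.

Call $k$ a *miss* if $v_k$ is not orderly or $|\Delta_k|>\alpha_1\theta^{-1/2}$. This event belongs to $\mathcal F_k$. If all the cells are orderly, no index in $\{1,\dots,L'\}$ is a quiet miss.

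We first bound the probability of a miss from below. Suppose $k$ is not a miss and $\zeta_k\le\alpha\theta^{-1/2}$. By (C2), $\sqrt\theta\,Y_k$ then lies in an $\mathcal F_{k-1}$-measurable interval of constant length. The distribution function of $\sqrt\theta\,Y_k$ converges uniformly to that of a normal variable with variance $1/4$. For large $\theta$, it therefore falls outside any such interval with probability bounded away from zero. Moreover, $Y_k$, $\zeta_k$ and $\mathcal F_{k-1}$ are independent, and $P(\zeta_k\le\alpha\theta^{-1/2})\ge7/8$. Hence, for an absolute constant $\pi_0>0$,

$$\pi_k:=P(k\text{ is a miss}\mid\mathcal F_{k-1})\ge\pi_0.$$

Set $\rho=\max\{4/5,\,1-\pi_0/2\}$. Let $\psi_k$ be the probability, given $\mathcal F_k$, that no index in $(k,L']$ is a quiet miss. We show by backward induction that $\psi_k\le\rho^{L'-k}$. This is trivial for $k\ge L'$.

Let $1\le k\le L'$. If $k$ is not a quiet miss, then either it is not a miss, or it is a miss and the bound on some $\eta_{k+d}$ fails. That failure belongs to $\mathcal F_{k+d}$ and is independent of $\mathcal F_k$. By (C4) and the induction hypothesis,

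$$\psi_{k-1}\le(1-\pi_k)\rho^{L'-k}+\pi_k\sum_{d\ge1}\tfrac18(16/25)^d\rho^{L'-k-d}\le(1-\pi_k/2)\rho^{L'-k}\le\rho^{L'-k+1}.$$

Thus $\psi_0\le\rho^{L'}\le\rho^{L-3\log\theta}$. □

## Appendix D. Proof of Lemma 4

**The graph $H$.** For a power of two $p\ge1$, let $\operatorname{next}(u,p)$ be the least integer $v>u$ with $\omega(v)=p$. It is at most $u+2p$. Join $u$ to $\operatorname{next}(u,p)$ for each integer $p\in\{\omega(u)/2,\omega(u),2\omega(u)\}$, provided the endpoint is at most $N$.

Out-degrees are at most 3. The predecessors of $v$ lie in $[v-2\omega(v),v)$. This interval contains at most two integers of weight $\omega(v)/2$ and at most one of each of the weights $\omega(v)$ and $2\omega(v)$, so in-degrees are at most 4. Both ends of an arc are multiples of the smaller weight, which proves (i).

For (ii), define the $1/8$-Lipschitz function

$$\varphi(t)=\max\Big\{1,\ \max_{f\in F}\big(4\omega(f)-|t-f|/8\big)\Big\}.$$

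Let $p(t)$ be the largest power of two not exceeding $\varphi(t)$. Put $v_0=0$ and $v_{k+1}=\operatorname{next}(v_k,p(v_k))$.

On $[v_k,v_{k+1}]$, the function $\varphi$ differs from $\varphi(v_k)$ by at most $\varphi(v_k)/4$. Hence $p(v_{k+1})/p(v_k)\in\{1/2,1,2\}$, and the terms $v_1,v_2,\dots$ that are at most $N$ form a path in $H$. This path avoids $F$, since $v_{k+1}\in F$ would give $\varphi(v_{k+1})\ge4p(v_k)>2\varphi(v_k)$.

A step with $p(v_k)\ge2$ lies inside $\{\varphi>1\}$. That set has length at most $64\sum_{f\in F}\omega(f)\le N/2$. Every other step has length at most 2, so covering $[0,N]$ takes at least $N/4$ steps. The path therefore has at least $N/4-2\ge N/5$ arcs for large $N$.

**The multigraph $H'$.** For each arc $(u,v)$ of $H$, join fiber $u$ to fiber $v$ by ten independent uniformly random bijections. The degree bounds follow.

One bijection maps a given set of size $M/2$ into a given set of size $3M/4$ with probability at most $(3/4)^{M/2}$. Property (iii) therefore fails with probability at most $3N\,4^M(3/4)^{5M}$, which tends to zero.

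For (iv), start from a given vertex and reveal the arcs leaving reached vertices one at a time. Stop when an arc ends at a vertex already reached. At most $30^N$ arcs are revealed, and each causes a stop with conditional probability at most $30^N/(M-30^N)$. If there is no stop, the reachable subgraph is a tree and the starting vertex is untangled. The expected number of tangled vertices is thus at most $2N\,900^N=o(M)$. By Markov's inequality, some outcome satisfies both (iii) and (iv) when $N$ is large. □
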